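# Sharp inequalities for the exponents of the $m$-component spin glass in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$-component spins on $\mathbb Z^d$, $d\ge2$, with nearest neighbour couplings whose law is translation invariant and has all moments finite. We determine exactly which pairs of zero temperature exponents $\nu>-1$ and $x<\infty$ can occur. Here $\nu$ describes the small eigenvalues of the inverse susceptibility matrix at $m=\infty$, and $x$ the convergence of the ground state energy as $m\to\infty$. The bounds apply in particular to Gaussian and $\pm J$ couplings. Every pair they allow is realized by bounded, ergodic, correlated couplings, and some of these examples violate the scaling relation proposed by Braun and Aspelmeier. For independent, identically distributed couplings on a torus we also show that the finite size exponent obeys $y\ge2/d$.

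## I. Introduction

Vector spin glasses become easier when the number $m$ of spin components is infinite, since the ground state is then the solution of a semidefinite program. The $N$ spins condense into a subspace of dimension $n_0\sim N^\mu$ [2,3], a phenomenon seen numerically also in two and three dimensions [4]. The physical case, however, is finite $m$ and infinite $N$. One would like to know what the easy problem says about the hard one.

Braun and Aspelmeier [1] proposed an answer in terms of four exponents. Besides $\mu$, these are the exponents $x$ and $y$ of the corrections $m^{-x}$ and $N^{-y}$ to the ground state energy, and the exponent $\nu$ of the eigenvalue density $\lambda^\nu$ of the inverse susceptibility matrix [5]. Extending a heuristic argument of Ref. [3], they obtained
$$\mu=\frac1{x(\nu+1)+1},\qquad y=\mu x=\frac{1-\mu}{1+\nu}.\tag{1}$$
They used these relations to infer $x$ on the Bethe lattice and expected them to hold in finite dimensions too.

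The closest rigorous work concerns rank constraints in semidefinite programs. One always has $n_0\le\sqrt{2N}$ [2,6], and random projection gives $x\ge1$, which is optimal for general graphs [7]. Graphs which force a large rank were constructed in Ref. [8], and a power law lower bound on the rank for dense random graphs is proved in Ref. [9]. These results do not relate $x$ to the spectrum.

In this work we find the exact relation between $\nu$ and $x$ in $d$ dimensions. Put
$$x_0=\max\{1,4/d\},\qquad \nu_c=\frac d2-1-\frac1{x_0},\qquad x_*(\nu)=x_0\max\{1,\,1+\nu-\nu_c\}.$$
Among translation invariant laws with finite moments, a pair with $\nu>-1$ and $x<\infty$ occurs if and only if
$$\nu\le d/2-1\quad\text{and}\quad x\ge x_*(\nu).\tag{2}$$

| dimension | $x_*(\nu)$ |
|---|---|
| $d=2$ | $\max\{2,\ 3+2\nu\}$ |
| $d=3$ | $\max\{4/3,\ (5+4\nu)/3\}$ |
| $d\ge4$ | $\max\{1,\ 3+\nu-d/2\}$ |

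In particular, the mean-field values $\nu=1/2$, $x=1$ are possible exactly when $d\ge5$. Our examples have correlated couplings. Those on the boundary $x=x_*(\nu)$ with $\nu>\nu_c$ violate Eq. (1).

Section II contains the definitions and precise statements. Section III introduces a localization method, which we iterate in Sec. IV to prove Eq. (2). The examples are built in Sec. V. We return to the scaling relations in Sec. VI and conclude in Sec. VII.

## II. Model

Let $d\ge2$. We place unit vectors $s_i\in\mathbb R^m$ on a cube of $N=L^d$ sites with free boundaries, and set
$$\mathcal H=-\sum_{\langle ij\rangle}J_{ij}\,s_i\cdot s_j .$$
The law of $J$ is translation invariant with all moments finite, and $E_J$ denotes the disorder average. Let $E_m=\min\mathcal H$, let $e(m,N)=E_JE_m/N$, and let $n_0$ be the least $m$ with $E_m=E_\infty$. We write $w_i=\sum_j|J_{ij}|$ and $W=\sum_iw_i$. Constants $c,C$ may depend on $d$ and on the law.

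Let $s$ be a ground state for $m=\infty$, with local fields $H_i=|\sum_jJ_{ij}s_j|$. By semidefinite duality, the inverse susceptibility matrix $A_{ij}=H_i\delta_{ij}-J_{ij}$ does not depend on the choice of $s$ and satisfies
$$As=0,\qquad 0\preceq A\preceq2\,\mathrm{diag}(w).$$
A configuration with Gram matrix $Y$ has
$$\mathcal H-E_\infty=\tfrac12\operatorname{Tr}AY.\tag{3}$$
Let $\Gamma_N(\lambda)$ be the fraction of eigenvalues of $A$ in $[0,\lambda]$.

To see that these quantities have thermodynamic limits, delete bonds of total absolute strength $\delta$, and mark the new system by primes. Each $E_m$ changes by at most $\delta$, so $\langle s',As'\rangle\le4\delta$. The Cauchy–Schwarz inequality for $A$ gives $\sum_i|(As')_i|\le\sqrt{8W\delta}$. Since $As'=(A-A')s'$, the trace norm obeys $\|A-A'\|_1\le C(\delta+\sqrt{W\delta})$, and this norm bounds the total displacement of the eigenvalues.

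Cutting a large cube into smaller ones therefore shows that $e(m,N)$ converges, also for $m=\infty$, and that $E_J\Gamma_N$ converges weakly to a distribution function $\Gamma$. With $e_0=e(\infty,\infty)$, the exponents are defined by
$$e(m,\infty)-e_0=m^{-x+o(1)}\quad(m\to\infty),\qquad \Gamma(\lambda)=\lambda^{1+\nu+o(1)}\quad(\lambda\to0).\tag{4}$$

**Theorem 1.** *One has $\Gamma(\lambda)\ge c\lambda^{d/2}$ for $0<\lambda\le1$. If $\Gamma(\lambda)\le\lambda^{1+\nu+o(1)}$ for some $\nu>-1$, then $e(m,\infty)-e_0\le m^{-x_*(\nu)+o(1)}$.*

**Theorem 2.** *Let $-1<\nu\le d/2-1$ and $x_*(\nu)\le x<\infty$. There is a translation invariant, ergodic law with $|J_{ij}|\le1$ for which Eq. (4) holds. For this law, with the $3\times3$ crossings of Sec. V B omitted where the boundary cuts them,*
$$E_Jn_0\le N^{1-2(1+\nu)/d+o(1)}.\tag{5}$$

**Theorem 3.** *For independent, identically distributed couplings and periodic boundary conditions, $|e(\infty,N)-e_0|\le CN^{-2/d}$.*

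## III. Localization method for $m$-component spins

We use a lattice form of the IMS localization of Schrödinger operators [10]. For an integer $\ell\ge1$ and $a\in\mathbb Z^d$, define the window
$$\chi_a(i)=\prod_{\alpha=1}^d\cos\frac{\pi(i_\alpha-\ell a_\alpha)}{2\ell}\quad\text{for }|i-\ell a|_\infty<\ell,$$
and $\chi_a(i)=0$ otherwise. Then $\sum_a\chi_a(i)^2=1$, and $\sum_a\chi_a(i)\chi_a(j)=\cos(\pi/2\ell)$ for neighbours $i,j$.

For any matrix $Y\succeq0$, the pieces $Y_a=\chi_aY\chi_a$ therefore add up to a matrix with the same diagonal as $Y$, and
$$\sum_a\operatorname{Tr}AY_a\le\operatorname{Tr}AY+C\ell^{-2}w(Y),\qquad w(Y)=\sum_iw_iY_{ii}.\tag{6}$$

Pieces of low rank can be glued together. Suppose that each $Z_a\succeq0$ has rank at most $r$ and lives on the support of $\chi_a$. Supports whose indices agree modulo 2 are disjoint and not joined by any bond, so their Gram vectors may share one copy of $\mathbb R^r$. Hence some positive semidefinite matrix of rank at most $2^dr$ agrees with $\sum_aZ_a$ on the diagonal and on all bonds.

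**Lemma 1.** *For $Y\succeq0$ and an integer $r\ge1$, there is $Y'\succeq0$ with the same diagonal and rank at most $Cr$ such that $\operatorname{Tr}AY'\le\operatorname{Tr}AY+Cr^{-x_0}w(Y)$.*

*Proof.* For $d\le4$, use Eq. (6) with $\ell=\lceil r^{2/d}\rceil$. A linear function on the positive semidefinite $n\times n$ matrices with given diagonal has a minimizer of rank at most $\sqrt{2n}$ [6]. Replace each $Y_a$ by such a minimizer of the energy, and glue.

For $d>4$, write $Y_{ij}=\sqrt{Y_{ii}Y_{jj}}\,s_i\cdot s_j$ with unit vectors $s_i$. Replace $s_i$ by $Rs_i/|Rs_i|$, where $R$ is a standard Gaussian matrix with $r$ rows. By Lemma 2.1 of the second paper in Ref. [7], the new scalar products have mean $\sum_kc_k(s_i\cdot s_j)^{2k+1}$. Here $c_k\ge0$, $\sum_kc_k=1$, and $c_0=(E|Rs_i|)^2/r\ge1-1/r$. Each mean thus differs from $s_i\cdot s_j$ by at most $2/r$, so some $R$ has the required property. ∎

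Applied to the ground state, Lemma 1 gives $e(m,\infty)-e_0\le Cm^{-x_0}$.

## IV. Calculation of the bounds

We now prove Theorem 1. Splitting the spectrum of $A$ at $\lambda$ gives, for any $Y\succeq0$,
$$\operatorname{Tr}Y\le\|Y\|\,N\Gamma_N(\lambda)+\lambda^{-1}\operatorname{Tr}AY.\tag{7}$$
Apply this to the sum of the localized pieces of a ground state. That sum has trace $N$ and norm at most $(4\ell)^d$. Averaging and letting $N\to\infty$, we get $1\le(4\ell)^d\Gamma(\lambda)+C/(\ell^2\lambda)$. Taking $\ell$ a large multiple of $\lambda^{-1/2}$ proves the first claim.

For the second claim we localize repeatedly, on decreasing scales. At each scale we keep the dominant directions in every window and pass on only the remainder. Equation (7) shows that little is passed on when there are few soft modes.

Fix a large integer $r$. Let $\ell_k=2^k\lceil r^{x_0/2}\rceil$ for $0\le k\le K$, where $K=O(\log r)$ is the first index with $\ell_K\ge r^2$. Start from the Gram matrix $Y^{K+1}$ of a ground state.

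Given $Y^{k+1}$, localize it at scale $\ell_k$. From each piece set aside the spectral part belonging to its $r$ largest eigenvalues, and let $Y^k$ be the sum of the remainders. Every piece has trace at most $(2\ell_k)^d$, so
$$\|Y^k\|\le C\ell_k^d/r,\qquad Y^k_{ii}\le1.$$
Finally, apply Lemma 1 to $Y^0$. After gluing the parts set aside at each scale, we have a configuration of unit spins with $O(r\log r)$ components.

Let $\epsilon_k$ be $\operatorname{Tr}AY^k$ plus the corresponding traces of all parts set aside at scales $\ell_k,\dots,\ell_K$. Let $\epsilon_{-1}$ be the total after the final step. Equation (6) and Lemma 1 give
$$\epsilon_K\le Cr^{-4}W,\qquad \epsilon_{k-1}\le\epsilon_k+C\ell_k^{-2}w(Y^k)\quad(0\le k\le K).$$
For $\tau\ge1$ we have $w(Y^k)\le\tau\operatorname{Tr}Y^k+W_\tau$, where $W_\tau=\sum_iw_i1_{w_i>\tau}$. Also $\operatorname{Tr}AY^k\le\epsilon_k$, because $A\succeq0$. Equation (7) with $\lambda_k=\tau K\ell_k^{-2}$ then yields
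$$\epsilon_{k-1}\le\Big(1+\frac CK\Big)\epsilon_k+\frac{C\tau N}{r}\,\ell_k^{d-2}\,\Gamma_N(\lambda_k)+C\ell_k^{-2}W_\tau .$$
The product of the factors $1+C/K$ is bounded. By Eq. (3), for $m\ge Cr\log r$,
$$e(m,\infty)-e_0\le C\Big[r^{-4}+\frac\tau r\sum_{k=0}^K\ell_k^{d-2}\,\Gamma(\tau K\ell_k^{-2})+E_J\big(w_01_{w_0>\tau}\big)\Big].\tag{8}$$

If $\nu\le\nu_c$, Lemma 1 already proves the theorem. Otherwise $d-4-2\nu<0$. Choose $\tau=r^\eta$ with $\eta>0$ small. The last term in Eq. (8) then decays faster than any power, and the middle term is at most
$$Cr^{-1+O(\eta)}\ell_0^{\,d-4-2\nu}\le Cr^{-x_*(\nu)+O(\eta)}.$$
The first claim gives $\nu\le d/2-1$, hence $x_*(\nu)\le3$, so $r^{-4}$ is negligible. Since $\eta$ is arbitrary, Theorem 1 follows.

## V. Couplings with prescribed exponents

The examples consist of interpenetrating ferromagnetic networks. Each carries a label, and networks with different labels prefer to be orthogonal where they meet. There is one generation of networks for each range of $m$.

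Fix $(\nu,x)$ as in Theorem 2, and put $\kappa=2/x_0=\min\{d/2,2\}$, $D=2+2\nu$ and $b=2x/x_0-2$. The assumptions give
$$b\ge0,\qquad D\le d,\qquad \kappa\le b+d-D.\tag{9}$$
Generation $g$ has the parameters
$$B=2^{g^2},\quad h=2g,\quad \ell=B^h,\quad n=\ell^\kappa,\quad F=\lceil bh+\sqrt g\,\rceil .$$
We use all $g\ge g_0$, where $g_0\ge3$ is so large that $h+F\le g^2/2$ for these $g$. The notation $X\lesssim X'$ means $X\le B^CX'$ with $C$ independent of $g$. Note that $B^C=n^{o(1)}$.

### A. The networks

The following construction adapts Laakso's spaces [11], in which many copies of a line are joined on a hierarchy of scales. Each generation has two families of lines, $U$ and $V$. We call the lines *strands*.

A *slot* is a pair $(\alpha,k)$ with $2\le\alpha\le d$ and $0\le k\le g^2$. There are three kinds:

* *Label slots* have $k<h$. They are the slots $(2,k)$, together with those slots $(3,k)$ and $(4,k)$ that exist and have odd $k$ in family $U$, or even $k$ in family $V$.
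* *Frozen slots* are the $(2,k)$ with $g^2-F\le k<g^2$.
* All other slots are *free*.

A strand assigns a digit $c_{\alpha k}$ and a bit $\varepsilon_{\alpha k}\in\{0,1\}$ to every slot. Digits lie in $\{0,\dots,B-1\}$, except that they range over $\mathbb Z$ for $k=g^2$. Frozen digits are zero, and bits are zero outside the free slots. The digits in the $\kappa h$ label slots form the *label*. Each family thus has $n$ labels, and we identify the two label sets by any bijection. Different generations use different labels.

A strand is a path with one vertex for each $t\in\mathbb Z$. The *position* of this vertex is the point $z\in\mathbb Z^d$ with
$$z_1=t,\qquad z_\alpha=\sum_k\big[c_{\alpha k}B^k+\varepsilon_{\alpha k}\operatorname{dist}(t,2B^k\mathbb Z)\big].$$
In family $V$ we add $\operatorname{dist}(t,4\ell\mathbb Z)-\ell$ to $z_2$.

Order the states of a free slot by $2c+\varepsilon$. Consider two strands of one family that differ only by consecutive states of a free slot $(\alpha,k)$. They have the same position once in every $2B^k$ steps, and we join them there by an edge.

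The resulting graph is periodic, and its edges preserve labels. The family, bits and position determine a vertex, so $\lesssim1$ vertices share a position. The density of vertices is $\lesssim B^{-F}$. The positions of adjacent vertices differ by at most $R=g^2+2$ in each coordinate.

A *cell of scale $B^k$* is a product set of vertices. The variable $t$ runs through an interval of length $B^k$. Some free slots $(\alpha,j)$ with $j<k$ each run through at most $2B^{k-j}$ consecutive states. Everything else is fixed.

**Lemma 2.** *A scalar or vector function $\phi$ with mean $\bar\phi$ on such a cell satisfies*
$$\sum_{v\in\text{cell}}|\phi(v)-\bar\phi|^2\lesssim B^{2k}\sum_{\text{edges }vv'\text{ in cell}}|\phi(v)-\phi(v')|^2 .$$

*Proof.* The variance on a product set is at most the sum of the mean variances in its factors, of which there are $O(g^2)$. A path with $p$ vertices has Poincaré constant at most $p^2$. This deals with the factor $t$.

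For a slot $(\alpha,j)$ it gives $4B^{2(k-j)}$ times the sum of squared differences between consecutive strands at equal $t$. Each such difference can be routed through a joining edge of the cell within $2B^j$ steps. These routes have length $O(B^j)$ and use each edge $O(B^j)$ times. The Cauchy–Schwarz inequality supplies the remaining factor $O(B^{2j})$. ∎

### B. The couplings

We first draw the graph with straight wires. Colour its vertices periodically by $\theta\in\{1,\dots,T-1\}$, so that distinct vertices with positions within $2R+4$ have different colours. This is possible with $T\lesssim1$.

A vertex with position $z$ and colour $\theta$ is represented by a *frame*. Its hubs are the points
$$T(z+z')+(\theta,\theta,0,\dots,0),\qquad z'\in\{0\}^2\times\{-R,\dots,R\}^{d-2}.$$
Neighbouring hubs are joined by straight wires. Through each hub we also draw a wire in each direction $\alpha=1,2$, running from coordinate $T(z_\alpha-R)$ to $T(z_\alpha+R+1)$.

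Reading the first two coordinates modulo $T$ shows that frames meet only two at a time, at interior crossings of wires in directions 1 and 2. Frames whose positions are within $R$ do cross.

Map generation $g$ into the physical lattice by $p\mapsto2^g(2p+(1,\dots,1))$. Each frame then has $\lesssim1$ sites. Add a background with its own label, made of all axis-parallel lines through $4(2\mathbb Z+1)^d$. The power of 2 dividing the transverse coordinates of a wire identifies its generation. Different generations, including the background, therefore never meet if $d\ge3$, and meet only in interior crossings away from hubs if $d=2$. All crossings lie in $4\mathbb Z^d$.

Up to a constant, the Hamiltonian is the sum of the following nonnegative terms.

1. A crossing of two different labels is replaced by a $3\times3$ square. Each of its four plaquettes contains the centre $o$, a corner $o'$, and sites $i,j$ of the two wires. The plaquette contributes
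$$\frac1{4\sqrt2}\Big(|s_i+s_j-\sqrt2s_o|^2+|s_i-s_j-\sqrt2s_{o'}|^2\Big).\tag{10}$$
The products $s_i\cdot s_j$ cancel, so only nearest neighbour couplings remain. Their total strength is at most 1 on each bond. The centre no longer counts as a wire site.
2. Every other bond of a wire contributes $\frac12|s_i-s_j|^2$.
3. Each site congruent to $(2,\dots,2)$ modulo 4 is a leaf, attached to one neighbour by $\frac\zeta2|s_i-s_j|^2$. The $\zeta\in(0,1]$ are independent, with $P(\zeta\le\lambda)=\lambda^{1+\nu}$.
4. The remaining sites are attached to wires or squares by a forest of shortest paths avoiding these leaves, with $J=1$ and ties broken by a fixed order of directions. Because of the background, the trees have bounded size.

Choose periods for the background and the successive generations, each dividing the next. Shift them by uniformly random vectors that are consistent modulo these periods, and shift the leaves with the background. This shift system is an odometer, hence ergodic, and so is its product with the independent variables $\zeta$. The law of $J$ is therefore translation invariant and ergodic.

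In a finite cube we omit the squares cut by the boundary. By Sec. II this changes neither $\Gamma$ nor $e(m,\infty)$. All terms vanish when the labels are assigned orthonormal vectors, and the other spins are chosen accordingly. Hence the sum of the terms is $\mathcal H-E_\infty$, and as a quadratic form it is $\frac12A$.

For a vertex $v$, let $s(v)$ be the spin at its central hub, and let $\mathcal E_v$ be the sum of the terms along its frame, including its crossings. Each term occurs in at most two $\mathcal E_v$. Subtracting the first expressions in Eq. (10) for two adjacent plaquettes bounds the change of a wire's spin across a square. Thus every wire spin of the frame is within squared distance $\lesssim\mathcal E_v$ of $s(v)$. In particular,
$$|s(v)-s(v')|^2\lesssim\mathcal E_v+\mathcal E_{v'}\quad\text{for adjacent }v,v'.\tag{11}$$
These linear estimates hold for arbitrary scalar or vector fields.

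For unit spins we also have $|s_i+s_j-\sqrt2s_o|\ge|s_i\cdot s_j|/2$. Distinct vertices at the same position, with labels $q$ and $p$, therefore satisfy
$$\big(s(v)\cdot s(v')-\delta_{qp}\big)^2\lesssim\mathcal E_v+\mathcal E_{v'}.\tag{12}$$

### C. Eigenvalue spectrum

The leaves are pairwise nonadjacent and have $A_{ii}=\zeta$. Hence $\Gamma(\lambda)\ge4^{-d}\lambda^{1+\nu}$ for $\lambda\le1$.

For the opposite bound, partition generation $g$ into the largest possible cells of scale $B^k$. Let $f(k)$ count the slots $(\alpha,j)$ with $j<k$ that are not free. A cell has at least $B^{dk-f(k)}$ vertices, so the density of cells is $\lesssim B^{f(k)-F-dk}$.

For $k\le g^2-F$, Eq. (9) gives
$$f(k)\le\kappa\min\{k,h\}+1\le F+(d-D)k+1.$$
For larger $k$ we have $f(k)-F\le\kappa h=O(k/g)$. Thus, for every $\eta>0$ and uniformly in $g$ and $k$,
$$\text{density of cells}\lesssim C_\eta B^{-(D-\eta)k}.\tag{13}$$
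The finitely many small $g$ are absorbed in $C_\eta$.

Fix a small $\eta$ and a large length $r$. Call a generation *early* if $B\le r^\eta$, and *late* otherwise. In an early generation take the largest $k$ with $B^{k+C_1}\le r$. Here $C_1$ is a constant large enough to absorb the losses in Lemma 2 and in the frame estimates. The frames of a cell then occupy a set of diameter at most $r$. Divide the background into cubic cells of side comparable to $r$.

Impose the following linear conditions on a scalar field $\phi$:

* its mean vanishes on every cell of the background and of the early generations;
* it vanishes on the wires of the late generations;
* it vanishes on leaves with $\zeta\le r^{-2}$, and within distance $Cr$ of the boundary.

Lemma 2 and the frame estimates bound the sum of $\phi^2$ over wire sites by $Cr^2\langle\phi,A\phi\rangle$. The other sites are controlled by a nearby wire site and the terms attaching them to it. Hence $\|\phi\|^2\le Cr^2\langle\phi,A\phi\rangle$.

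There are $O(\sqrt{\log r})$ early generations, so Eq. (13) bounds the density of cells by $r^{-D+O(\eta)}$. The late wires have density at most $\sum_{\rm late}B^{C-\sqrt g}$, which is below $r^{-d}$ for large $r$. The weak leaves have density at most $r^{-D}$, and the boundary is negligible as $N\to\infty$. The min-max principle now gives $\Gamma(cr^{-2})\le r^{-D+o(1)}$. This proves the second half of Eq. (4).

The same count proves Eq. (5). The number of labels in a cube of side $L$ bounds $n_0$. It is at most the number of cells and late wire sites meeting the cube. With $r=L$, the mean of this number is at most $L^{d-D+o(1)}$.

### D. Ground state energy

For the upper bound, split the Gram matrix of the ground state by labels. The background and the generations up to $g$ contribute a matrix of rank $O(n)$. The rest is annihilated by $A$, and its mean trace per site is at most $C\ell^{-b}$, by the density bound on the later generations. Apply Lemma 1 to this rest with $r=n$. We get
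$$e(Cn,\infty)-e_0\le C\ell^{-b}n^{-x_0}=Cn^{-x}.\tag{14}$$

For the lower bound, let $m\le n/2$. A *block* consists of vertices of both families of generation $g$, chosen as follows. Restrict $t$ to $[4\ell j,4\ell j+2\ell]$ for an integer $j$. Leave the slots with $\alpha\le4$ and $k<h$ unrestricted. In all other slots, fix the digits identically in both families and set the bits to zero. Blocks are disjoint and have density $\gtrsim B^{-F}n^{-2}$. Let $\mathcal E$ be the sum of $\mathcal E_v$ over one block.

Take a label $q$ in $U$ and a label $p$ in $V$. In coordinates 3 and 4, the label slots of one family are free slots of the other. So the block contains exactly one pair of strands with these labels, all bits zero, and equal coordinates $3,\dots,d$. They meet at
$$t=4\ell j+\ell+\bar q-\bar p,$$
where a bar denotes $\sum_{k<h}c_{2k}B^k$. Call the two spins there $u_q(p)$ and $v_p(q)$, and put $G_{qp}=u_q(p)\cdot v_p(q)$. We show that if $\mathcal E$ is small, $G$ is close both to the identity and to a matrix of rank $m$.

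For $0\le k\le h$, group the labels $p$ into *classes of order $k$*, whose members have the same digits in all slots $(\alpha,k')$ with $k'\ge k$. Such a class has at least $B^{\kappa k-1}$ members. For fixed $q$, its meeting points lie in a cell of scale $B^k$ inside the block. Different classes of the same order give disjoint cells.

Let $a_q$ be the mean of $u_q$. For a class $\gamma$ of order less than $h$, let $\xi_q(\gamma)$ be the mean of $u_q$ on $\gamma$ minus its mean on the class of next order containing $\gamma$. Define $a'_p$ and $\xi'_p$ from $v_p$ in the same way. Then
$$u_q(p)=a_q+\sum_{\gamma\ni p}\xi_q(\gamma),\qquad v_p(q)=a'_p+\sum_{\gamma'\ni q}\xi'_p(\gamma'),$$
and each sum has $h$ terms.

By Lemma 2 and Eq. (11), the classes of order $k-1$ contribute $\lesssim B^{(2-\kappa)k}\mathcal E$ to $\sum_{q,\gamma}|\xi_q(\gamma)|^2$. Since $\kappa\le2$, we may take $S=B^C\ell^{2-\kappa}\mathcal E$ such that
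$$h\sum_{q,\gamma}|\xi_q(\gamma)|^2\le S,\qquad h\sum_{p,\gamma'}|\xi'_p(\gamma')|^2\le S,\qquad \sum_{q,p}(G_{qp}-\delta_{qp})^2\le S.$$
The last bound comes from Eq. (12), and implies $\|G-I\|_1\le\sqrt{nS}$.

A matrix of scalar products $\langle X_q,X'_p\rangle$ has trace norm at most $(\sum_q|X_q|^2\sum_p|X'_p|^2)^{1/2}$. Let $\mathbf 1_p$ be the indicator vector of the $h$ classes in the sum for $p$, and define $\mathbf 1_q$ likewise. With tensor factors paired by their indices,
$$G_{qp}-a_q\cdot a'_p=\langle\xi_q,\mathbf 1_p\otimes a'_p\rangle+\langle\mathbf 1_q\otimes a_q,\xi'_p\rangle+\langle\xi_q\otimes\mathbf 1_q,\mathbf 1_p\otimes\xi'_p\rangle .$$
As $|a_q|,|a'_p|\le1$, these three matrices have trace norms at most $\sqrt{nS}$, $\sqrt{nS}$ and $S$.

The matrix $(a_q\cdot a'_p)$ has rank at most $m$, so its trace norm distance from $I$ is at least $n-m$. Therefore
$$n/2\le3\sqrt{nS}+S,$$
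which forces $S\ge n/49$. Hence $\mathcal E\gtrsim n^2\ell^{-2}$. Summing over blocks, we obtain
$$e(n/2,\infty)-e_0\gtrsim B^{-F}\ell^{-2}=n^{-x+o(1)}.\tag{15}$$

The energy decreases with $m$, and the ratio of $\log n$ for successive generations tends to one. Equations (14) and (15) thus give the first half of Eq. (4). This completes the proof of Theorem 2.

## VI. Scaling relations

Suppose that
$$x\,(d-2-2\nu)<2.\tag{16}$$
Then $1-2(1+\nu)/d<1/(x(\nu+1)+1)$, so Eq. (5) contradicts the first relation in Eq. (1).

Condition (16) holds along the whole boundary $x=x_*(\nu)$ with $\nu>\nu_c$. Indeed, with $t=\nu-\nu_c$, its left side is $2(1+t)(1-x_0t)<2$. For example, in $d=3$ there is a law with $\nu=0$ and $x=5/3$. Equation (1) predicts $\mu=3/8$ for it, whereas $E_Jn_0\le N^{1/3+o(1)}$.

We finally prove Theorem 3. Let $e_L$ be the mean ground state energy per spin for $m=\infty$ on the torus of side $L$. For one window $\chi$ of scale $\ell\ge2$, let $\beta_\ell$ be $\ell^{-d}$ times the mean $m=\infty$ ground state energy of the couplings $\chi(i)J_{ij}\chi(j)$.

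If $L\ge2\ell$, every translate of the window fits on the torus and sees couplings with the same law. Summed over the translates, $\chi(i)^2$ gives $\ell^d$, and $\chi(i)\chi(j)$ gives $\ell^d\cos(\pi/2\ell)$ for neighbours.

Place the ground states of all translates in orthogonal subspaces, with weights $\ell^{-d/2}\chi$. This is a trial state for the torus, so $e_L\le\beta_\ell$. Conversely, the ground state of the torus is a trial state for each window, so $\beta_\ell\le e_L\cos(\pi/2\ell)$. Hence
$$\frac{\beta_\ell}{\cos(\pi/2\ell)}\le e_L\le\beta_\ell\qquad(L\ge2\ell).$$
The limit $e_0$ lies in the same interval, whose length is $O(\ell^{-2})$. Choosing $\ell=\lfloor L/2\rfloor$ proves the theorem.

Thus $y\ge2/d$ whenever this exponent exists. If Eq. (1) does hold for independent couplings, it follows that $\nu\le d(1-\mu)/2-1$. In two dimensions this reads $\nu\le-\mu$. The value $\mu\approx0.29$ of Ref. [4] would then require a divergent eigenvalue density.

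## VII. Conclusion

We have determined what the exponent $\nu$ at $m=\infty$ implies about the exponent $x$ at finite $m$, for translation invariant couplings with finite moments on $\mathbb Z^d$. It implies $x\ge x_*(\nu)$, and every larger finite value occurs as well. The scaling relations of Ref. [1] are not valid for all such couplings, even bounded and ergodic ones.

Our examples rely on long range correlations among the bonds. For independent couplings we have proved the inequalities (2) and $y\ge2/d$, but not that they are attained. Whether Eq. (1) holds in that case remains open, and a proof of it would have to use more than translation invariance and ergodicity.

## References

1. A. Braun and T. Aspelmeier, *The $m$-component spin glass on a Bethe lattice*, Phys. Rev. B **74**, 144205 (2006).
2. M. B. Hastings, J. Stat. Phys. **99**, 171 (2000).
3. T. Aspelmeier and M. A. Moore, Phys. Rev. Lett. **92**, 077201 (2004).
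4. L. W. Lee, A. Dhar and A. P. Young, Phys. Rev. E **71**, 036146 (2005).
5. A. J. Bray and M. A. Moore, J. Phys. C **15**, L765 (1982).
6. A. I. Barvinok, Discrete Comput. Geom. **13**, 189 (1995); G. Pataki, Math. Oper. Res. **23**, 339 (1998).
7. J. Briët, F. M. de Oliveira Filho and F. Vallentin, arXiv:0910.5765 and arXiv:1011.1754.
8. M. E.-Nagy, M. Laurent and A. Varvitsiotis, arXiv:1205.2040.
9. A. Bhardwaj and V. Narayanan, arXiv:2610.34324.
10. B. Simon, Ann. Inst. H. Poincaré A **38**, 295 (1983).
11. T. J. Laakso, Geom. Funct. Anal. **10**, 111 (2000).
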